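\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{The Minimax Nash Equilibrium Regret of Zero-Sum Games with Evolving Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Online Matrix Game, two players face $T$ adversarially chosen $d_1\times d_2$ payoff matrices and try to keep their total payoff close to the value of the summed game. With full information, the best known bound on this distance, the Nash Equilibrium (NE) regret, is $O(\sqrt T\ln T+\sqrt T\ln d)$, where $d=\max\{d_1,d_2\}$. We determine the minimax NE regret up to an additive error that vanishes as $T$ grows. Let $R_T(d)\le\sqrt{2T\ln d}$ be the minimax regret of prediction with $d$ experts. For all $d_1,d_2$ and all $T\ge46$, the minimax NE regret lies between $R_T(d)$ and $(1+3/T)R_T(d)$. If $d_1\neq d_2$, it equals $R_T(d)$ exactly once $T$ passes an explicit threshold. We also give a black-box reduction for general convex-concave payoffs, whose NE regret is the larger of two single-player regret bounds plus a constant. It yields the optimal $\sqrt T$ rate and leading constant for Lipschitz payoffs, and an algorithm for matrix games with NE regret $O(\sqrt{T\ln d})$ that runs in time linear in its input.
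\end{abstract}

\section{Introduction}

Suppose that the payoffs of a repeated zero-sum game are rewritten by an adversary in every round. Cardoso, Abernethy, Wang and Xu \cite{cawx} asked how closely the two players, acting together, can match the equilibrium value of the sum of all the games. This looks harder than ordinary online learning. The benchmark is neither convex nor concave in the payoffs, and missing it in either direction counts as an error. We show that, in the worst case, these difficulties cost almost nothing, and often exactly nothing.

Section~\ref{sec:problem} describes the model, Section~\ref{sec:contrib} states our results, and Section~\ref{sec:related} compares them with earlier work.

\subsection{Problem Formulation: Online Matrix Games}\label{sec:problem}

We use the full information Online Matrix Games (OMG) model of \cite{cawx}. In round $t=1,\dots,T$, an algorithm picks mixed strategies $x_t\in\Delta_{d_1}$ for Player 1 and $y_t\in\Delta_{d_2}$ for Player 2. A matrix $A_t\in[-1,1]^{d_1\times d_2}$ is then revealed, and Player 1 pays $x_t^\top A_ty_t$ to Player 2. Write $\val(S)=\min_{x\in\Delta_{d_1}}\max_{y\in\Delta_{d_2}}x^\top Sy$ and
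\[
S_t=\sum_{\tau=1}^tA_\tau,\qquad W_t=\sum_{\tau=1}^tx_\tau^\top A_\tau y_\tau,\qquad D_t=W_t-\val(S_t).
\]
The \emph{NE regret} is $|D_T|$. Its minimax value over deterministic algorithms is
\[
N_T(d_1,d_2)=\inf_{\text{algorithms}}\ \sup_{A_1,\dots,A_T}|D_T|.
\]
Our lower bound also covers randomized algorithms. We compare $N_T$ with the minimax regret of a single player who has $m$ actions, or experts, and plays $p_t\in\Delta_m$:
\[
R_T(m)=\inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T\in[-1,1]^m}\Big[\sum_{t=1}^T\ip{p_t}{\ell_t}-\min_{i}\sum_{t=1}^T\ell_{t,i}\Big].
\]
Throughout, $d=\max\{d_1,d_2\}\ge2$.

\subsection{Main Contributions}\label{sec:contrib}

The main theorem of \cite{cawx} (Theorem 3 there) bounds the NE regret by
\begin{equation}\label{eq:old}
32\sqrt T(1+\ln T)+2\sqrt T\ln d+2dTe^{-\sqrt T}.
\end{equation}
We improve on it as follows.
\begin{itemize}
\item First, for all $d_1,d_2$ and $T\ge46$ we prove
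\begin{equation}\label{eq:main}
R_T(d)\ \le\ N_T(d_1,d_2)\ \le\ \Big(1+\frac3T\Big)R_T(d)
\end{equation}
(Theorems~\ref{thm:lower} and~\ref{thm:sharp}). Since $R_T(d)\le\sqrt{2T\ln d}$, the two sides differ by at most $3\sqrt{2\ln(d)/T}$. For every $T\geq 1$ we also have $N_T(d_1,d_2)\le R_T(d)+2$.
\item Second, when $d_1\ne d_2$ we prove the identity $N_T(d_1,d_2)=R_T(d)$ for all $T$ above an explicit threshold (Theorem~\ref{thm:exact}). If one player has at least twice as many actions as the other, the threshold is $72\ln d$.
\item Third, for general convex-concave payoffs we turn any two Online Convex Optimization (OCO) algorithms into one whose NE regret is the larger of their regret bounds plus a constant (Theorem~\ref{thm:reduction}). This removes the logarithmic factor from the known bound for Lipschitz payoffs. For matrix games it gives NE regret $O(\sqrt{T\ln d})$ in total time $O(Td_1d_2)$ (Corollary~\ref{cor:reduction}).
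\end{itemize}

\subsection{Related Work}\label{sec:related}

The closest works are \cite{cawx} and the paper of Cardoso, Wang and Xu \cite{cwx}. Both play a saddle point of the regularized cumulative game. Besides \eqref{eq:old}, they obtain $O(\sqrt{T\ln T})$ for Lipschitz convex-concave payoffs, and \cite{cwx} notes an $\Omega(\sqrt T)$ lower bound. We know of no better worst-case bounds in these settings. It is also shown in \cite{cawx} that sublinear NE regret is incompatible with sublinear individual regret for both players. Our reduction is consistent with this, because it runs only one OCO algorithm at a time.

Later work has mostly turned to other criteria. Zhang, Zhao, Luo and Zhou \cite{zzlz} study dynamic NE regret and duality gaps. Vyas and Bullins \cite{vb} reduce a static duality gap to OCO, including for exp-concave payoffs. Meng and Liu \cite{ml} point out that errors of opposite signs can cancel in criteria of the NE regret type. Our algorithms use this cancellation deliberately. They control the payoff, and we make no claim that their iterates converge to an equilibrium.

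When $d_2=1$, the NE regret is the absolute value of the usual regret. Gofer and Mansour \cite{gm} and Guzm\'an, Mehta and Mortazavi \cite{gmm} bound the regret of Follow-the-Regularized-Leader from below, which gives two-sided bounds of the right order in that case. The quantity $R_T(d)$ is known exactly for $d=2$ \cite{cover}, and its asymptotics for $d=3,4,5$ are the subject of \cite{abg,bez,cd}. By \eqref{eq:main}, results on $R_T(d)$ carry over to matrix games.

Several of our tools have precedents. The value of a regularized cumulative game is the potential used in \cite{cawx}. Steering by the sign of the accumulated error goes back to Blackwell \cite{blackwell}. Deriving algorithms from the minimax value function is standard; see \cite{rss}. Fenchel conjugates of such value functions appear in De Meyer's work on repeated games with incomplete information \cite{demeyer}. Lemma~\ref{lem:avg} is an analogue of the fact that the per-round values of those games are monotone in the horizon \cite{am}.

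\section{Preliminaries}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $\one$ for the all-ones vector. The variable $Z_k$ is a sum of $k$ independent uniform signs. We will use $\E|Z_3|=3/2$ and $\E|Z_{25}|=25\binom{24}{12}2^{-24}>4$.

\subsection{Saddle Points}
Let $X,Y$ be compact convex subsets of Euclidean spaces. A pair $(\bar x,\bar y)$ is a \emph{$\zeta$-saddle point} of $F:X\times Y\to\R$ if $\max_yF(\bar x,y)-\min_xF(x,\bar y)\le\zeta$, and a \emph{saddle point} if this holds with $\zeta=0$. If $F$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then a saddle point exists and $\min\max F=\max\min F$ \cite{sion}.

\subsection{The Experts Game and Its Conjugate}
Fix $m\geq 1$. For convex $F:\R^m\to\R$ let
\begin{equation}\label{eq:bellman}
\TT F(u)=\min_{p\in\Delta_m}\max_{g\in[-1,1]^m}\big[F(u+g)-\ip pg\big].
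\end{equation}
Set $G_0(u)=\max_iu_i$ and $G_n=\TT G_{n-1}$. Backward induction with $g_t=-\ell_t$ gives $R_n(m)=G_n(0)$. We also define
\[
\Gamma_n(x)=\inf_{u\in\R^m}\big[G_n(u)-\ip xu\big].
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $G_n$ is convex, nondecreasing in each coordinate and invariant under permutations, and $G_n(u+c\one)=G_n(u)+c$. Its subgradients lie in $\Delta_m$.
\item[(b)] $G_{n+k}(u)\ge\E\,G_n(u+Z_kg)$ for all $g\in[-1,1]^m$.
\item[(c)] $\Gamma_n$ is concave and upper semicontinuous, equals $-\infty$ outside $\Delta_m$, and satisfies
\begin{equation}\label{eq:fenchel}
G_n(u)=\max_{x\in\Delta_m}\big[\ip xu+\Gamma_n(x)\big].
\end{equation}
On $\Delta_m$ we have $0=\Gamma_0\le\Gamma_1\le\cdots$ and $\max\Gamma_n=R_n(m)$.
\end{enumerate}
\end{lemma}

The exponential weights algorithm gives $R_T(m)\le\sqrt{2T\ln m}$. The ratio of the two sides tends to $1$ if we let $T\to\infty$ and then $m\to\infty$ \cite[Theorems 2.2 and 3.7]{cbl}. For two experts, $R_T(2)=\E|Z_T|$ \cite{cover}. These statements are rescaled to losses in $[-1,1]$.

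\section{Limits of the OMG Problem: A Lower Bound}

The adversary can make either player irrelevant, which leaves the other with an experts problem. This elementary observation is the only lower bound we need.

\begin{theorem}\label{thm:lower}
For every algorithm, possibly randomized, there is a fixed sequence of matrices with $\E D_T\ge R_T(d_1)$, and a fixed sequence with $\E D_T\le-R_T(d_2)$. In particular $N_T(d_1,d_2)\ge R_T(d)$.
\end{theorem}

Either deviation alone is easy to control. For instance, if Player 2 always plays the first column and Player 1 runs a minimax experts algorithm on that column, then $D_T\le R_T(d_1)$. But then $D_T$ can be as low as $-2T$. The task is to meet both bounds of Theorem~\ref{thm:lower} with one algorithm.

\section{Online Matrix Games: Full Information}

\subsection{A Reduction to Online Convex Optimization}

We begin with general payoffs. Let $\EL_t:X\times Y\to\R$ be continuous and convex-concave, with $\max\EL_t-\min\EL_t\le B$. In this subsection,
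\[
F_t=\sum_{\tau=1}^t\EL_\tau,\qquad V_t=\min_{x\in X}\max_{y\in Y}F_t(x,y),\qquad W_t=\sum_{\tau=1}^t\EL_\tau(x_\tau,y_\tau),\qquad D_t=W_t-V_t.
\]
When the total payoff is too high, Algorithm~\ref{alg:freeze} freezes Player 2 at an equilibrium strategy of the cumulative game and lets Player 1 learn from scratch. When it is too low, the roles are exchanged.

\begin{algorithm}[tbh]
\caption{\textsc{Freeze-and-Restart}}\label{alg:freeze}
\begin{algorithmic}
\STATE {\bfseries input:} OCO algorithms $\mathcal A_X,\mathcal A_Y$, integer $h\ge1$, accuracy $\zeta\ge0$
\FOR{$t=1,\dots,T$}
\IF{$s=t-1$ is a multiple of $h$}
\STATE Compute a $\zeta$-saddle point $(\hat x,\hat y)$ of $F_s$
\STATE Set the mode to \textsc{high} if $W_s\ge F_s(\hat x,\hat y)$, and to \textsc{low} otherwise
\STATE If $s=0$ or the mode has changed, set $(\bar x,\bar y)\gets(\hat x,\hat y)$ and restart $\mathcal A_X,\mathcal A_Y$
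\ENDIF
\STATE In mode \textsc{high}: get $x_t$ from $\mathcal A_X$, play $(x_t,\bar y)$, and give $\mathcal A_X$ the loss $\EL_t(\cdot,\bar y)$
\STATE In mode \textsc{low}: get $y_t$ from $\mathcal A_Y$, play $(\bar x,y_t)$, and give $\mathcal A_Y$ the loss $-\EL_t(\bar x,\cdot)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $\rho_X,\rho_Y$ be nonnegative and nondecreasing. Suppose that for all $n\le T$, $\mathcal A_X$ has regret at most $\rho_X(n)$ on any $n$ losses of the form $\EL_\tau(\cdot,y)$, and $\mathcal A_Y$ has regret at most $\rho_Y(n)$ on any $n$ losses of the form $-\EL_\tau(x,\cdot)$. Then, for all $t\le T$, \textsc{Freeze-and-Restart} satisfies
\[
-\rho_Y(t)-Bh-2\zeta\ \le\ D_t\ \le\ \rho_X(t)+Bh+2\zeta.
\]
\end{theorem}

The algorithm needs to know $T$ only if $\mathcal A_X$ or $\mathcal A_Y$ does. We sketch the argument here; all full proofs are in the Appendix. The key fact is that a frozen equilibrium strategy bounds the later change of the value by a single-player benchmark.

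\begin{lemma}\label{lem:freeze}
If $(\bar x,\bar y)$ is a $\zeta$-saddle point of $F_s$ and $t>s$, then
\[
\min_{x\in X}\sum_{\tau=s+1}^t\EL_\tau(x,\bar y)-\zeta\ \le\ V_t-V_s\ \le\ \max_{y\in Y}\sum_{\tau=s+1}^t\EL_\tau(\bar x,y)+\zeta.
\]
\end{lemma}

Hence, during a stretch in mode \textsc{high}, the error rises by at most $\zeta$ plus the regret of $\mathcal A_X$. Each stretch starts with an error near zero, so the regrets of different stretches never add up.

\begin{corollary}\label{cor:reduction}
\begin{enumerate}
\item[(a)] $N_T(d_1,d_2)\le R_T(d)+2$ for all $T\geq 1$.
\item[(b)] For matrix games, NE regret at most $6\sqrt{T\ln d}+2$ is achievable with $O(Td_1d_2)$ arithmetic operations in total, counting an exponential as one operation.
\item[(c)] Let $X$ and $Y$ lie in Euclidean balls of radius $r$, and let each $\EL_t$ be $K$-Lipschitz in each argument. Then NE regret at most $Kr(\sqrt T+4)$ is achievable. If $X$ is a ball of radius $r$ and dimension at least $3$, no algorithm guarantees less than $Kr\sqrt T$.
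\item[(d)] Let $X$ and $Y$ have dimension at most $k$, and let all $\EL_t(\cdot,y)$ and $-\EL_t(x,\cdot)$ be $\alpha$-exp-concave. Then NE regret at most $\frac k\alpha(1+\ln(T+1))+B$ is achievable.
\end{enumerate}
\end{corollary}

\subsection{A Vanishing Gap for Matrix Games}

The constant $2$ in Corollary~\ref{cor:reduction}(a) pays for the round in which the error jumps across zero. To avoid it, we move continuously between the two modes, using the functions $\Gamma_n$ as regularizers.

Superscripts $X$ and $Y$ refer to the experts games with $m=d_1$ and $m=d_2$. Define
\[
\Phi(S;f,f')=\min_{x\in\Delta_{d_1}}\max_{y\in\Delta_{d_2}}\big[x^\top Sy-f(x)+f'(y)\big],
\]
and, for $0\le n\le T$,
\[
L_n(S)=\Phi(S;\Gamma^X_T,\Gamma^Y_n),\qquad M(S)=\Phi(S;\Gamma^X_T,\Gamma^Y_T),\qquad U_n(S)=\Phi(S;\Gamma^X_n,\Gamma^Y_T).
\]
By Lemma~\ref{lem:basic}(c), $L_n\le M\le U_n$. With $n$ rounds left, the algorithm keeps a shifted total payoff $w$ close to the interval $[L_n(S),U_n(S)]$. It records the position of $w$ in this interval through the interpolated regularizer
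\[
\Gamma_{n,\lambda}=\lambda\Gamma_n+(1-\lambda)\Gamma_T,\qquad\lambda\in[0,1].
\]
Algorithm~\ref{alg:minimax} finds a saddle point of the corresponding regularized game and then corrects the strategy of one player. The correction $P_{n,\lambda}$ is a mixture of two minimax moves of the experts game, and is provided by Lemma~\ref{lem:correct} below.

\begin{algorithm}[tbh]
\caption{\textsc{OMG-Minimax}}\label{alg:minimax}
\begin{algorithmic}
\STATE {\bfseries input:} horizon $T\ge46$, offset $\theta\in\R$
\FOR{$t=1,\dots,T$}
\STATE $n\gets T-t+1$, \quad $S\gets S_{t-1}$, \quad $w\gets W_{t-1}+R_T(d_2)-R_T(d_1)+\theta$
\IF{$w\ge M(S)$}
\STATE Choose $\lambda\in[0,1]$ with $\Phi(S;\Gamma^X_{n,\lambda},\Gamma^Y_T)=\min\{w,U_n(S)\}$
\STATE Let $(x,y)$ be a saddle point of this regularized game
\STATE Play $x_t=P^X_{n,\lambda}(-Sy,x)$ and $y_t=y$
\ELSE
\STATE Choose $\lambda\in[0,1]$ with $\Phi(S;\Gamma^X_T,\Gamma^Y_{n,\lambda})=\max\{w,L_n(S)\}$
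\STATE Let $(x,y)$ be a saddle point of this regularized game
\STATE Play $x_t=x$ and $y_t=P^Y_{n,\lambda}(S^\top x,y)$
\ENDIF
\STATE Observe $A_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Let $T\ge46$, $\eps=3R_T(d)/T$ and $|\theta|\le\eps$. For every sequence of matrices in $[-1,1]^{d_1\times d_2}$ and every $t\le T$, \textsc{OMG-Minimax} satisfies
\[
-R_T(d_2)-\eps-\theta\ \le\ D_t\ \le\ R_T(d_1)+\eps-\theta.
\]
In particular, taking $\theta=0$, $N_T(d_1,d_2)\le(1+3/T)R_T(d)$.
\end{theorem}

Thus both bounds of Theorem~\ref{thm:lower} are met at once, up to $\eps$. For example,
\[
N_T(2,2)=\sqrt{2T/\pi}+O(T^{-1/2}).
\]
The algorithm evaluates the minimax value functions $G_n$, and we do not claim that it is efficient for large $d$.

The proof needs no formula for $G_n$. It rests on two inequalities about the dependence of $\Gamma_n$ on $n$, whose constants do not depend on the number of experts.

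\begin{lemma}\label{lem:avg}
For all $n\ge1$, $\Gamma_n-\Gamma_{n-1}\le\Gamma_n/n$ on $\Delta_m$. Consequently $R_n(m)/n$ is nonincreasing in $n$.
\end{lemma}

\begin{lemma}\label{lem:growth}
For all $n\ge1$, $\Gamma_n-\Gamma_{n-1}\le\Gamma_{n+24}-\Gamma_n$ on $\Delta_m$.
\end{lemma}

These increments matter because a minimax move lies within $\ell_1$-distance $\Gamma_n(x)-\Gamma_{n-1}(x)$ of any maximizer $x$ in \eqref{eq:fenchel}. This leads to the correction used by the algorithm.

\begin{lemma}\label{lem:correct}
Let $T\ge46$, $1\le n\le T$, $\lambda\in[0,1]$ and $u\in\R^m$. Let $x$ maximize $\ip\cdot u+\Gamma_{n,\lambda}$ over $\Delta_m$. Then there is a point $p=P_{n,\lambda}(u,x)\in\Delta_m$ such that
\begin{align}
G_{n-1}(u+g)&\le\ip xu+\Gamma_{n,\lambda}(x)+\ip pg\qquad\text{for all }g\in[-1,1]^m,\label{eq:safe}\\
\|p-x\|_1&\le\Gamma_T(x)-\Gamma_{n,\lambda}(x)+2R_T(m)/T.\label{eq:near}
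\end{align}
If $\lambda=0$, then moreover $\|p-x\|_1\le R_T(m)/T$.
\end{lemma}

Suppose $w\ge M(S)$. Inequality \eqref{eq:safe} protects the upper end of the interval with no loss. At the lower end the correction costs $\|p-x\|_1$, which may be large. However, the regularizer $\Gamma_{n,\lambda}$ leaves a margin of $\Gamma_T(x)-\Gamma_{n,\lambda}(x)$ there, and by \eqref{eq:near} this margin covers all but $O(R_T(d)/T)$ of the cost.

\begin{lemma}\label{lem:step}
Consider round $t$ of \textsc{OMG-Minimax}, and let $\varphi$ be the value of the regularized game chosen in that round. If $w\ge M(S)$, then
\[
L_{n-1}(S_t)-\eps\ \le\ \varphi+x_t^\top A_ty_t\ \le\ U_{n-1}(S_t).
\]
If $w<M(S)$, then $L_{n-1}(S_t)\le\varphi+x_t^\top A_ty_t\le U_{n-1}(S_t)+\eps$.
\end{lemma}

The loss $\eps$ occurs only at the end of the interval that $w$ has not crossed. It therefore does not accumulate, and Theorem~\ref{thm:sharp} follows by induction.

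\subsection{The Exact Minimax Regret of Non-Square Games}

With $\theta=\eps$, the upper bound in Theorem~\ref{thm:sharp} is exactly $R_T(d_1)$, and the whole loss falls on the lower bound. If Player 2 has fewer actions, there is room for it there.

\begin{theorem}\label{thm:exact}
Let $d_1\ne d_2$ and $\gamma=\min\big\{1,\frac{|d_1-d_2|}{\min\{d_1,d_2\}}\big\}$. If $T\ge72\gamma^{-2}\ln d$, then
\[
N_T(d_1,d_2)=R_T(d).
\]
\end{theorem}

For instance, $N_T(2,4)=R_T(4)$ for every $T\ge100$. The proof combines Lemma~\ref{lem:avg} with a bound on what additional experts are worth to the adversary.

\begin{lemma}\label{lem:split}
If $1\le j\le m$, $m'\ge m+j$ and $0\le k\le T$, then $R_T(m')\ge R_{T-k}(m)+\frac jm\,\E|Z_k|$. In particular, $R_T(m)$ is nondecreasing in $m$.
\end{lemma}

\section{Conclusion}

With full information, the minimax NE regret of an Online Matrix Game is the minimax experts regret of the player with more actions, up to a factor $1+3/T$. For non-square games and long enough horizons the two are equal. For general convex-concave payoffs, single-player regret bounds transfer to NE regret at an additive constant cost. We have not settled whether $N_T(d_1,d_2)=R_T(d)$ holds exactly for square games, or for horizons below the threshold of Theorem~\ref{thm:exact}.

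\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $G_0$ has the four listed properties. The operator $\TT$ preserves convexity, because $\max_g[F(u+g)-\ip pg]$ is jointly convex in $(u,p)$. It preserves the other three properties by inspection of \eqref{eq:bellman}. Monotonicity makes every subgradient nonnegative, and the identity $G_n(u+c\one)=G_n(u)+c$ makes its entries sum to one.

(b) Averaging the choices $g$ and $-g$ in \eqref{eq:bellman} gives $\TT F(u)\ge\frac12F(u+g)+\frac12F(u-g)$. Apply this $k$ times.

(c) As an infimum of affine functions, $\Gamma_n$ is concave and upper semicontinuous. If $\sum_ix_i\ne1$, the choice $u=c\one$ shows that $\Gamma_n(x)=-\infty$. If $x_i<0$, so does the choice $u=-ce_i$ with $c\to\infty$. Equation \eqref{eq:fenchel} now follows because a finite convex function equals its biconjugate. Clearly $\Gamma_0=0$ on $\Delta_m$. Part (b) with $g=0$ gives $G_{n+1}\ge G_n$, hence $\Gamma_{n+1}\ge\Gamma_n$. Taking $u=0$ in \eqref{eq:fenchel} gives $\max\Gamma_n=R_n(m)$.
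\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use matrices $A_t=-g_t\one^\top$ with $g_t\in[-1,1]^{d_1}$, and let $u_t=g_1+\dots+g_t$. Then $D_T=G_0(u_T)-\sum_t\ip{x_t}{g_t}$. Once $g_1,\dots,g_{t-1}$ are fixed, $\E x_t$ is a fixed point of $\Delta_{d_1}$. By \eqref{eq:bellman} we can choose $g_t$ with
\[
G_{T-t}(u_t)-\ip{\E x_t}{g_t}\ge G_{T-t+1}(u_{t-1}).
\]
Summing over $t$ gives $\E D_T\ge G_T(0)=R_T(d_1)$. For the second claim use $A_t=\one g_t^\top$ with $g_t\in[-1,1]^{d_2}$. Then $-D_T=G_0(u_T)-\sum_t\ip{y_t}{g_t}$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
We have $\min_xF_s(x,\bar y)\ge\max_yF_s(\bar x,y)-\zeta\ge V_s-\zeta$. Therefore
\[
V_t\ge\min_xF_t(x,\bar y)\ge V_s-\zeta+\min_x\sum_{\tau=s+1}^t\EL_\tau(x,\bar y).
\]
The other inequality follows in the same way from $V_t\le\max_yF_t(\bar x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
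Both $W_t-W_{t-1}$ and $V_t-V_{t-1}$ lie in $[\min\EL_t,\max\EL_t]$, so $|D_t-D_{t-1}|\le B$. Call the multiples of $h$ \emph{check times}. At a check time $s$, both $V_s$ and $F_s(\hat x,\hat y)$ lie in the interval $[\min_xF_s(x,\hat y),\max_yF_s(\hat x,y)]$, whose length is at most $\zeta$. Hence $D_s\le\zeta$ if the mode is set to \textsc{low}, and $D_s\ge-\zeta$ if it is set to \textsc{high}.

If round $t$ is played in mode \textsc{low}, let $s$ be the last check time before $t$. Then $t-s\le h$, so $D_t\le\zeta+Bh$.

If round $t$ is played in mode \textsc{high}, let $s<t$ be the last check time with a restart. Either $s=0$ and $D_s=0$, or round $s$ was played in mode \textsc{low}. In both cases $D_s\le\zeta+Bh$. In rounds $s+1,\dots,t$, Player 2 plays the same $\bar y$ and Player 1 follows a single run of $\mathcal A_X$. By Lemma~\ref{lem:freeze},
\[
D_t-D_s\le\sum_{\tau=s+1}^t\EL_\tau(x_\tau,\bar y)-\min_x\sum_{\tau=s+1}^t\EL_\tau(x,\bar y)+\zeta\le\rho_X(t)+\zeta.
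\]
This proves the upper bound. Exchanging the players and the modes proves the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
In each part, a regret bound for horizon $T$ also holds after any $n\le T$ rounds, since the sequence can be padded with zero losses. Except in (b), we apply Theorem~\ref{thm:reduction} with $h=1$ and $\zeta=0$.

(a) Use minimax experts algorithms and $B=2$. By Lemma~\ref{lem:split}, the larger of $R_T(d_1)$ and $R_T(d_2)$ is $R_T(d)$.

(b) Use exponential weights, with $\zeta=\sqrt{T\ln d}$ and $h=\lceil\zeta\rceil$. The NE regret is at most $\sqrt2\,\zeta+2h+2\zeta\le6\zeta+2$. For a matrix with entries in $[-T,T]$, Mirror Prox \cite{nem} finds an $O(T\ln(d)/k)$-saddle point in $k$ iterations, each costing $O(d_1d_2)$ operations. So $O(h)$ iterations suffice at each of the at most $T/h$ positive check times. All other work costs $O(d_1d_2)$ per round.

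(c) Online Gradient Descent \cite{zink} with step size $\eta$, started at the projection of the center of the ball, has regret at most $r^2/(2\eta)+\eta K^2T/2$. This equals $Kr\sqrt T$ for $\eta=r/(K\sqrt T)$, and we may take $B=4Kr$. For the lower bound we use the adversary of \cite{abrt}. Center $X$ at the origin and let $\EL_t(x,y)=\ip{g_t}x$, where $g_t$ has norm $K$ and is orthogonal to $\E x_t$ and to $g_1+\dots+g_{t-1}$. Then $\E W_T=0$ and $V_T=-Kr\sqrt T$.

(d) Use the Exponentially Weighted Online Optimization algorithm of \cite{hak}, whose regret on $\alpha$-exp-concave losses in dimension $k$ is at most $\frac k\alpha(1+\ln(T+1))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We use induction. The case $n=1$ holds because $\Gamma_0=0$. Suppose $\Gamma_n\le\Gamma_{n-1}+\Gamma_n/n$. By \eqref{eq:fenchel}, for all $u,v\in\R^m$,
\begin{align*}
G_n(u+v)&\le\max_x\big[\ip xu+\Gamma_{n-1}(x)\big]+\max_x\big[\ip xv+\Gamma_n(x)/n\big]\\
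&=G_{n-1}(u)+G_n(nv)/n.
\end{align*}
The operator $\TT$ preserves pointwise inequalities. It also commutes with translating the argument and with adding constants. Applying it in the variable $u$, with $v$ fixed, gives
\[
G_{n+1}(u+v)\le G_n(u)+G_n(nv)/n.
\]
Subtract $\ip x{u+v}$ and take the infimum over $u$ and $v$. This gives $\Gamma_{n+1}(x)\le(1+1/n)\Gamma_n(x)$, which rearranges to the claim for $n+1$. Maximizing over $x$ gives $R_{n+1}(m)\le(1+1/n)R_n(m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $F=G_{n-1}$. Fix $u,v\in\R^m$, and let $p\in\Delta_m$ be a subgradient of $F$ at $v$. For $g\in[-1,1]^m$ put $\chi(s)=\frac12F(v+sg)+\frac12F(v-sg)$. This function is convex and even, hence nondecreasing on $[0,\infty)$. We have
\begin{align*}
2F\Big(\frac{u+v}2+g\Big)-2\ip pg
&\le F(u)+F(v+2g)-2\ip pg&&\text{by convexity of $F$}\\
&\le F(u)+F(v+2g)+F(v-2g)-F(v)&&\text{since $p\in\partial F(v)$}\\
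&=F(u)+2\chi(2)-\chi(0)\\
&\le F(u)+\chi(4)&&\text{by convexity of $\chi$.}
\end{align*}
Since $\E|Z_{25}|>4$, Jensen's inequality and Lemma~\ref{lem:basic}(b) give
\[
\chi(4)\le\E\,\chi(|Z_{25}|)=\E\,F(v+Z_{25}g)\le G_{n+24}(v).
\]
The point $p$ does not depend on $g$, so \eqref{eq:bellman} yields
\[
2G_n\Big(\frac{u+v}2\Big)\le G_{n-1}(u)+G_{n+24}(v).
\]
Subtracting $\ip x{u+v}$ and taking the infimum over $u$ and $v$ gives $2\Gamma_n(x)\le\Gamma_{n-1}(x)+\Gamma_{n+24}(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Suppose first that $x$ maximizes $\ip\cdot v+\Gamma_k$ for some $v\in\R^m$ and $k\ge1$. Let $q$ attain the minimum in the definition of $G_k(v)=\TT G_{k-1}(v)$. By \eqref{eq:fenchel}, for all $g\in[-1,1]^m$,
\begin{equation}\label{eq:pure-safe}
G_{k-1}(v+g)\le G_k(v)+\ip qg=\ip xv+\Gamma_k(x)+\ip qg.
\end{equation}
The left side is at least $\ip x{v+g}+\Gamma_{k-1}(x)$. Taking for $g$ the sign vector of $x-q$, we obtain
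\begin{equation}\label{eq:pure-near}
\|q-x\|_1\le\Gamma_k(x)-\Gamma_{k-1}(x).
\end{equation}

Now let $x$ be as in the lemma, so that $u\in\partial(-\Gamma_{n,\lambda})(x)$. The proper convex functions $-\Gamma_n$ and $-\Gamma_T$ both have domain $\Delta_m$. When the relative interiors of the domains meet, the subdifferential of a sum is the sum of the subdifferentials \cite[Theorem 23.8]{rock}. Hence $u=\lambda u'+(1-\lambda)u''$, where $x$ maximizes both $\ip\cdot{u'}+\Gamma_n$ and $\ip\cdot{u''}+\Gamma_T$. (If $\lambda\in\{0,1\}$, omit the term of weight zero here and below.) Let $q'$ and $q''$ be the points obtained above for $(v,k)=(u',n)$ and $(v,k)=(u'',T)$. Set $p=\lambda q'+(1-\lambda)q''$.

Since $G_{n-1}$ is convex and $G_{n-1}\le G_{T-1}$,
\[
G_{n-1}(u+g)\le\lambda G_{n-1}(u'+g)+(1-\lambda)G_{T-1}(u''+g).
\]
Applying \eqref{eq:pure-safe} to both terms proves \eqref{eq:safe}.

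By \eqref{eq:pure-near} and Lemma~\ref{lem:avg}, $\|q''-x\|_1\le R_T(m)/T$. This proves the last assertion of the lemma. Next,
\[
\|q'-x\|_1\le\Gamma_n(x)-\Gamma_{n-1}(x)\le\Gamma_T(x)-\Gamma_n(x)+2R_T(m)/T.
\]
Indeed, if $n\le T-24$, the second inequality follows from Lemma~\ref{lem:growth}. Otherwise $n\ge T-23\ge T/2$, and Lemma~\ref{lem:avg} bounds the increment by $\Gamma_n(x)/n\le2R_T(m)/T$. Since $\lambda(\Gamma_T-\Gamma_n)=\Gamma_T-\Gamma_{n,\lambda}$, averaging the bounds for $q'$ and $q''$ proves \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose $w\ge M(S)$. We first check that the round is well defined. The map $\lambda\mapsto\Phi(S;\Gamma^X_{n,\lambda},\Gamma^Y_T)$ is Lipschitz, because $\Gamma^X_T-\Gamma^X_n$ is bounded. It equals $M(S)$ at $\lambda=0$ and $U_n(S)$ at $\lambda=1$, so the required $\lambda$ exists. A saddle point $(x,y)$ exists by Lemma~\ref{lem:basic}(c). Then
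\[
\varphi=x^\top Sy-\Gamma^X_{n,\lambda}(x)+\Gamma^Y_T(y).
\]
Moreover, $x$ maximizes $\ip\cdot{-Sy}+\Gamma^X_{n,\lambda}$ and $y$ maximizes $\ip\cdot{S^\top x}+\Gamma^Y_T$. Lemma~\ref{lem:correct} thus provides $p=P^X_{n,\lambda}(-Sy,x)$ and $q=P^Y_{n,0}(S^\top x,y)$. The algorithm plays $(p,y)$; the point $q$ is used only in the analysis. Write $A=A_t$, and note that the entries of $Ay$ and $A^\top x$ lie in $[-1,1]$.

Fix the maximizing player at $y$ in the definition of $U_{n-1}$. By \eqref{eq:fenchel} and \eqref{eq:safe},
\begin{align*}
U_{n-1}(S+A)&\ge-G^X_{n-1}(-Sy-Ay)+\Gamma^Y_T(y)\\
&\ge x^\top Sy-\Gamma^X_{n,\lambda}(x)+p^\top Ay+\Gamma^Y_T(y)=\varphi+p^\top Ay.
\end{align*}
Similarly, fix the minimizing player at $x$ in the definition of $L_{n-1}$:
\begin{align*}
L_{n-1}(S+A)&\le G^Y_{n-1}(S^\top x+A^\top x)-\Gamma^X_T(x)\\
&\le x^\top Sy+\Gamma^Y_T(y)+x^\top Aq-\Gamma^X_T(x)\\
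&=\varphi+x^\top Aq-\big[\Gamma^X_T(x)-\Gamma^X_{n,\lambda}(x)\big].
\end{align*}
By the distance bounds of Lemma~\ref{lem:correct},
\begin{align*}
x^\top Aq-p^\top Ay&=(x-p)^\top Aq+p^\top A(q-y)\le\|x-p\|_1+\|q-y\|_1\\
&\le\Gamma^X_T(x)-\Gamma^X_{n,\lambda}(x)+\frac{2R_T(d_1)+R_T(d_2)}T.
\end{align*}
The last fraction is at most $\eps$. Hence $L_{n-1}(S+A)\le\varphi+p^\top Ay+\eps$.

For the case $w<M(S)$, exchange the players and replace $(S,A,w)$ by $(-S^\top,-A^\top,-w)$. The minimax theorem gives $\Phi(-S^\top;f',f)=-\Phi(S;f,f')$, so $(L_n,M,U_n,\varphi)$ becomes $(-U_n,-M,-L_n,-\varphi)$. This turns the second branch of the algorithm into the first, and the second claim into the one just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $a=R_T(d_1)$, $b=R_T(d_2)$ and $w_t=W_t+b-a+\theta$. We show by induction that
\begin{equation}\label{eq:invariant}
L_{T-t}(S_t)-\eps\ \le\ w_t\ \le\ U_{T-t}(S_t)+\eps\qquad\text{for }0\le t\le T.
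\end{equation}
For $t=0$ this holds because $L_T(0)=U_T(0)=b-a$ and $|\theta|\le\eps$.

Assume \eqref{eq:invariant} for $t-1$, and consider round $t$, in which $n=T-t+1$ and $w=w_{t-1}$. If $w\ge M(S)$, then $\varphi=\min\{w,U_n(S)\}$, so $0\le w-\varphi\le\eps$. Adding this to the first claim of Lemma~\ref{lem:step} gives \eqref{eq:invariant} for $t$. If $w<M(S)$, then $\varphi=\max\{w,L_n(S)\}$, so $-\eps\le w-\varphi\le0$, and we add this to the second claim instead.

Finally, by Lemma~\ref{lem:basic}(c), $U_n(S)\le\val(S)+b$ and $L_n(S)\ge\val(S)-a$ for all $n$ and $S$. Substituting into \eqref{eq:invariant} gives $-b-\eps-\theta\le D_t\le a+\eps-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $G_n$ and $G'_n$ be the value functions for $m$ and $m'$ experts. Choose a surjection $\pi:[m']\to[m]$ under which each $i\le j$ has at least two preimages. For $u\in\R^m$, let $u^\pi\in\R^{m'}$ have entries $u_{\pi(l)}$, $l\in[m']$. Choose $\sigma\in\{-1,0,1\}^{m'}$ that takes both values $\pm1$ on $\pi^{-1}(i)$ for each $i\le j$, and vanishes on $\pi^{-1}(i)$ for $i>j$. Let $e\in\R^m$ be the indicator vector of $[j]$, and let $c=\E|Z_k|$. By Lemma~\ref{lem:basic}(b) and Jensen's inequality,
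\[
G'_k(u^\pi)\ge\E\,G'_0(u^\pi+Z_k\sigma)=\E\,G_0(u+|Z_k|e)\ge G_0(u+ce).
\]
By induction on $n$, it follows that $G'_{k+n}(u^\pi)\ge G_n(u+ce)$ for all $u$. For the induction step, restrict the maximum in \eqref{eq:bellman} to vectors of the form $g^\pi$, and note that $\ip p{g^\pi}=\ip{\tilde p}g$, where $\tilde p\in\Delta_m$ is the image of the distribution $p$ under $\pi$.

Taking $u=0$ and $n=T-k$ gives $R_T(m')\ge G_{T-k}(ce)$. Averaging $ce$ over all permutations and using Lemma~\ref{lem:basic}(a),
\[
G_{T-k}(ce)\ge G_{T-k}\Big(\frac{cj}m\one\Big)=R_{T-k}(m)+\frac{cj}m.
\]
Monotonicity in $m$ is the case $k=0$, $j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By symmetry assume $d_1>d_2$. Let $a=R_T(d_1)$ and $b=R_T(d_2)$, so that $b\le a$ and $\eps=3a/T$. The hypothesis gives $T\ge72\ln2>46$ and
\[
\eps\le3\sqrt{2\ln(d)/T}\le\gamma/2.
\]
Apply Lemma~\ref{lem:split} with $m=d_2$, $m'=d_1$, $k=3$ and $j=\min\{d_2,d_1-d_2\}$, so that $j/m=\gamma$. Together with Lemma~\ref{lem:avg}, this gives
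\[
a\ \ge\ R_{T-3}(d_2)+\frac{3\gamma}2\ \ge\ b-\frac{3b}T+3\eps\ \ge\ b+2\eps.
\]
Theorem~\ref{thm:sharp} with $\theta=\eps$ now yields $-a\le-b-2\eps\le D_T\le a$. So $N_T(d_1,d_2)\le R_T(d)$, and Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

\end{document}
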